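# Task-Based Quantization without Analog Memory, with Application to Pilot Design for Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that cannot store analog samples must quantize each of its $L$ pilot slots separately. We study the cost of this restriction in Gaussian channel estimation with uncorrelated antennas. We allow arbitrary vector quantizers across the antennas and arbitrary decoders, but no feedback between slots. If the minors of the pilot matrix on cyclically consecutive rows are nonzero, the rate is at least an explicit function $R_0$ of the powers and target distortions, minus a constant. We show that the excess over $R_0$ depends on the arithmetic of the pilots. For every $L$ we construct orthogonal pilots for which the excess is bounded, uniformly over all powers and distortions. For almost every unitary pilot matrix with $L\ge4$, the worst-case excess has exact order $R_0^{\tau/(\tau+1)}$, where $\tau=\lfloor (L-2)^2/4\rfloor$. For Fourier pilots with $L\ge5$, it grows at least linearly in $R_0$. All constants depend on the pilot matrix. The converse for random pilots rests on a new dimension-free entropy inequality for polynomial dilates.

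## I. Introduction

A task-based quantizer spends its bits on the quantity to be estimated rather than on the observed signal. Shlezinger, Eldar and Rodrigues [1], [2] showed that analog combining followed by scalar analog-to-digital converters (ADCs) can come close to the best vector quantizer. In massive multiple-input multiple-output (MIMO) channel estimation, however, their combiner mixes different pilot slots and therefore needs analog memory. They also designed a combiner that acts within each slot. With discrete Fourier transform (DFT) pilots it needs a much higher rate, and its quantization noise scales with the total received power [1, Cor. 4]. This leaves two questions: how much of the loss is unavoidable, and which pilots minimize it?

Without memory, the slots are the separate encoders of a Gaussian distributed source coding problem [3]. Lattice codes can beat random binning in such problems [4], [5], and a constant-gap result is known for one linear function of two sources [6]. With several strong interferers it is natural to use asymptotic interference alignment [7], [8]. Alignment leaves a remainder that is sublinear in the rate, and it is hard to show that this remainder is necessary. Bounds are known for vector-space schemes [9]. We are not aware of an earlier problem of this kind in which an unbounded remainder has been determined, up to constant factors, over all codes and block lengths.

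In this work we determine the remainder for random pilots. Its exponent is set by the transcendence degree of the field generated by the cross-ratios of the interfering pilots. We also show how to remove it: the eigenvectors of a rational symmetric matrix with full Galois group attain the lower bound within a constant, for all powers and distortions at once. The receiver needs only spatial combining and modulo ADCs. Finally, for algebraic pilots in general position and two power levels, we prove that the excess is either bounded or at least linear, and give the exact criterion. DFT pilots fail it.

Several ingredients have precedents. Rational gains reduce the degrees of freedom of interference channels [10]. Subfields govern the repair of Reed–Solomon codes [11], [12], and additive combinatorics constrains nonlinear repair [13], [14]. Sun [15] relates distributed linear computation over finite fields to the cross-ratio, using entropy sumset inequalities. The exponent $1/2$ for one transcendental parameter parallels the Conlon–Lim bound on sums of transcendental dilates of a finite set [16]. Our entropy inequality uses the fibring inequality and penalized minimization of Gowers, Green, Manners and Tao [17]; see also Raghavan's use of entropy methods in general abelian groups [18].

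Section II collects preliminaries. Section III states the main results, Section IV applies them to massive MIMO, and Section V concludes. The longer proofs are in the Appendix.

Logarithms are to base 2. Signals are row vectors in $\mathbb C^N$. For a matrix with $N$ columns, $\|\cdot\|$ is the Frobenius norm divided by $\sqrt N$. All entropies and mutual informations are divided by $N$. The matrix $\Theta_{\mathcal J}$ consists of the columns of $\Theta$ indexed by $\mathcal J$. Positive constants $C$ and $\epsilon$ may change from line to line. They may depend on the pilots, but never on $N$, the powers or the distortions.

## II. Preliminaries in Entropy and Diophantine Approximation

**Definition 1 (Labeled vector).** A labeled vector is a random vector in $\mathbb C^N$ with finite second moment, together with side information, its *label*, given which its differential entropy is finite. Sums of labeled vectors use independent copies, and entropies are conditioned on all labels involved. We write
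$$\delta(Y\|X)=h(X+Y)-h(X)=I(Y;X+Y)\ge0 .$$

The following facts are standard in the entropy calculus of sums; see, e.g., [19].

- **(P1)** $\delta(Y\|X+Z)\le\delta(Y\|X)$. Also $\delta(aY\|aX)=\delta(Y\|X)$ for $a\neq0$, and $\delta(Y\|X)-\delta(X\|Y)=h(Y)-h(X)$.
- **(P2)** $\delta(Y\|Z)\le\delta(Y\|X)+\delta(X\|Z)$ and $\delta(\sum_iY_i\|X)\le\sum_i\delta(Y_i\|X)$.
- **(P3)** $\delta\big((\sum_ia_i)X\,\|\sum_iY_i\big)\le\sum_i\delta(a_iX\|Y_i)$.

The inequality in (P1) is data processing. It gives (P2), since adding an independent vector cannot lower entropy. Property (P3) holds because the vectors $a_iX+Y_i$, formed with one common $X$, are conditionally independent given $X$. In particular,
$$\delta((a+b)X\|X)\le\delta(aX\|X)+\delta(bX\|X)+\delta(X\|X).\tag{1}$$

Let $\mathcal P_T$ be the set of integer polynomials in $\tau$ variables with degree at most $T$ and with coefficients of absolute sum at most $2^T$. We use the following theorem of Amoroso [20]: for Lebesgue-almost every $c\in\mathbb C^\tau$ there is $C$ such that
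$$|p(c)|\ge2^{-CT^{\tau+1}}\quad\text{for all }T\ge1\text{ and all nonzero }p\in\mathcal P_T.\tag{2}$$

## III. Task-Based Quantization without Analog Memory

### A. Problem Formulation

Let $\Theta\in\mathbb C^{L\times L}$ be invertible, and let $x_u\sim\mathcal{CN}(0,\lambda_uI_N)$, $u=1,\dots,L$, be independent. In slot $t$ the receiver observes
$$y_t=\sum_{u=1}^L\Theta_{tu}x_u,\qquad t=1,\dots,L .$$
It produces a message $M_t=f_t(y_t)$, where $f_t$ is any measurable map into a finite set $\mathcal M_t$. From $M=(M_1,\dots,M_L)$, a decoder must form estimates with $\mathbb E\|x_u-\hat x_u\|^2\le d_u$, where $0<d_u\le\lambda_u$. Noise and interference are components with $d_u=\lambda_u$.

We call $(\lambda,d)$ a *profile*. Let $R_\Theta(\lambda,d)$ be the infimum of the rate $\frac1{NL}\sum_t\log|\mathcal M_t|$ over all $N$ and all such systems.

Put $a_u=\log\lambda_u$ and $b_u=\log d_u$, and define
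$$k(s)=\#\{u:b_u<s\le a_u\},\qquad m(s)=\#\{u:b_u<s\},$$
$$R_0(\lambda,d)=\int_{\mathbb R}\frac{k(s)}{m(s)}\,ds,\tag{3}$$
with $0/0=0$. With analog memory, the optimal rate is the same integral with $L$ in place of $m(s)$. We measure a pilot matrix by its worst-case excess
$$\operatorname{gap}_\Theta(\bar R)=\sup\{R_\Theta(\lambda,d)-R_0(\lambda,d):R_0(\lambda,d)\le\bar R\}.$$

### B. A Common Lower Bound

**Proposition 1.** Suppose that every square submatrix of $\Theta$ with cyclically consecutive rows is nonsingular. Then $R_\Theta(\lambda,d)\ge R_0(\lambda,d)-C$ for all profiles.

*Proof:* See Appendix A.

The hypothesis holds for almost every unitary matrix. It also holds for every DFT matrix, by the Vandermonde determinant.

### C. Algebraic Pilots

**Definition 2 (Galois pilots).** Let $\Psi$ be a rational symmetric $L\times L$ matrix whose characteristic polynomial has Galois group $S_L$. A real orthogonal matrix of eigenvectors of $\Psi$ is a *Galois pilot matrix*.

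Such matrices exist for every $L$. The characteristic polynomial of a symmetric matrix with indeterminate entries is irreducible. By block-diagonal specialization and induction, its Galois group contains $S_{L-1}$, so it is $S_L$. Hilbert's irreducibility theorem then supplies rational specializations with the same group.

**Theorem 1.** For a Galois pilot matrix,
$$|R_\Theta(\lambda,d)-R_0(\lambda,d)|\le C\quad\text{for all profiles.}$$
The upper bound is attained, for large $N$, by linear combining within each slot followed by scalar modulo ADCs.

*Proof:* See Appendix C.

To compare other pilots with these, it suffices to consider two power levels. Fix disjoint nonempty sets $\mathcal J$ (interferers) and $\mathcal K$ (desired users), and put $J=|\mathcal J|$, $k=|\mathcal K|$ and $m=L-J$. The *two-level profile* with parameter $\rho\ge1$ is
$$(\lambda_u,d_u)=\begin{cases}(\rho,\rho),&u\in\mathcal J,\\(\rho,1),&u\in\mathcal K,\\(1,1),&\text{otherwise.}\end{cases}$$
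For this profile $R_0=\frac km\log\rho$, and we write the optimal rate as $R_\Theta(\rho)$.

We say that $\Theta$ is in *general position* if any $J$ rows of $\Theta_{\mathcal J}$ are independent and any two rows of $\Theta_{\mathcal J\cup\mathcal K}$ are independent. Rescaling the rows of $\Theta$ does not affect $R_\Theta$. In general position we may therefore assume that
$$A\Theta_{\mathcal J}=0,\qquad A=[-P\ \ I_m],\tag{4}$$
where the first row and the first column of $P$ consist of ones. The other $(J-1)(m-1)$ entries of $P$ are nonzero. We call them the *cross-ratios*, and let $\mathbb F$ be the field they generate over $\mathbb Q$. Put $G=A\Theta_{\mathcal K}$.

**Definition 3 (Balance).** A matrix $G\in\mathbb C^{m\times k}$ is *balanced* over $\mathbb F$ if
$$\operatorname{rank}(BG)\ge\tfrac km\operatorname{rank}B$$
for every matrix $B$ over $\mathbb F$ with $m$ columns. It is *strictly balanced* if, in addition, the inequality is strict whenever $0<\operatorname{rank}B<m$.

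For $k=1$, balance means that the entries of $G$ are linearly independent over $\mathbb F$.

**Theorem 2.** Consider a two-level profile with $\Theta$ in general position.

1. If $G$ is not balanced over $\mathbb F$, then $R_\Theta(\rho)\ge(\frac km+\epsilon)\log\rho-C$.
2. If $G$ is balanced over $\mathbb F$ and $\Theta$ has algebraic entries, then $|R_\Theta(\rho)-\frac km\log\rho|\le C$.

*Proof:* See Appendices C and E.

**Corollary 1.** For the DFT matrix of order $L\ge5$, $\operatorname{gap}_\Theta(\bar R)\ge\epsilon\bar R-C$.

*Proof:* Let $\zeta=e^{2\pi i/L}$. Take the columns $(1)_t$ and $(\zeta^t)_t$ as interferers and $(\zeta^{2t})_t$ as the desired user. General position holds. Let $[t,t']$ denote a $2\times2$ minor of $\Theta_{\mathcal J}$. The ratio
$$\frac{[1,3][2,4]}{[1,2][3,4]}=2+\zeta+\zeta^{-1}$$
is invariant under row scalings and column operations, so it lies in $\mathbb F$. Hence $[\mathbb Q(\zeta):\mathbb F]\le2$. Up to a common factor, the $L-2\ge3$ entries of $G$ lie in $\mathbb Q(\zeta)$. They are therefore dependent over $\mathbb F$, and Theorem 2 applies. ∎

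### D. Random Pilots

**Theorem 3.** Let $L\ge4$. For Haar-almost every unitary $\Theta$, every two-level profile with $J\ge2$ and $k<m$ satisfies, for large $\rho$,
$$\epsilon(\log\rho)^{\frac{\tau}{\tau+1}}\le R_\Theta(\rho)-\frac km\log\rho\le C(\log\rho)^{\frac{\tau}{\tau+1}},\qquad\tau=(J-1)(m-1).$$
Moreover, with $\tau_*=\lfloor(L-2)^2/4\rfloor$,
$$\operatorname{gap}_\Theta(\bar R)\asymp\bar R^{\tau_*/(\tau_*+1)}\qquad(\bar R\to\infty).$$

*Proof:* See Appendices C and E.

The idea of the converse is as follows. The cells of a nearly optimal quantizer must be almost invariant under multiplication by the cross-ratios. They cannot be almost invariant under all complex numbers, or the desired users could not be recovered. Yet polynomials in the cross-ratios approximate every complex number. The next theorem controls how fast invariance is lost along such approximations.

**Theorem 4.** Let $c_1,\dots,c_\tau$ be nonzero complex numbers. For a labeled vector $X$ in any dimension, put
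$$\sigma(X)=\sum_{a\in\{1,-1,c_1,\dots,c_\tau\}}\delta(aX\|X).$$
Then, for every integer $T\ge1$ and every $p\in\mathcal P_T$,
$$\delta(p(c)X\|X)\le5(\tau+3)\,T\,\sigma(X).$$

*Proof:* See Appendix D.

Describing an element of $\mathcal P_T$ takes on the order of $T^{\tau+1}$ bits, while the bound is only linear in $T$. This difference produces the exponent in Theorem 3.

## IV. Application: Massive MIMO Channel Estimation

Consider the multi-cell model of [1, Sec. IV] with $N$ uncorrelated antennas, $K\le L$ users per cell, and noise variance $\sigma_W^2$. Let $\alpha_{j,u}$ be the attenuation from user $u$ of cell $j$ to the base station of cell $0$. Normalize the $K$ orthogonal pilots and complete them to a unitary matrix $\Theta$.

The components $x_u$ of the received block in this basis are independent. Their variances are $\lambda_u=\sigma_W^2+L\sum_j\alpha_{j,u}^2$ for $u\le K$ and $\lambda_u=\sigma_W^2$ for $u>K$. The minimum mean-squared error (MMSE) estimate of channel $u$ is a multiple of $x_u$ with variance $\phi_u^2=L\alpha_{0,u}^4/\lambda_u$.

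Let $R^*(D)$ be the least rate, without analog memory, at which the average error exceeds the MMSE by at most $D$. Put $d_u(D)=\lambda_u\min(1,D/\phi_u^2)$ for $u\le K$, and $d_u(D)=\lambda_u$ otherwise.

**Corollary 2.** If the pilots are $K$ columns of a Galois pilot matrix, scaled by $\sqrt L$, then
$$|R^*(D)-R_0(\lambda,d(D))|\le C$$
for all attenuations, all noise levels and all $D>0$.

*Proof:* By orthogonality, the excess error is $\frac1K\sum_{u\le K}(\phi_u^2/\lambda_u)\mathbb E\|x_u-\hat x_u\|^2$. Hence
$$R_\Theta(\lambda,d(KD))\le R^*(D)\le R_\Theta(\lambda,d(D)).$$
The two integrands in (3) lie in $[0,1]$ and differ on a set of measure at most $K\log K$. Now apply Theorem 1. ∎

**Example 1.** Let $L\ge5$, $K=3$, $\sigma_W^2=1$ and $D=1/L$. Suppose that the first two pilots are dominated by other cells, with $\lambda_u=\rho$ and $\phi_u^2\le D$. Suppose that the third is uncontaminated, with $\lambda_3=\rho$. This is a two-level profile up to bounded factors in the distortions, which affect only the constants (see Appendix A). As $\rho\to\infty$, the optimal rates are:

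| Receiver and pilots | Rate |
|---|---|
| Analog memory, any orthogonal pilots | $\frac1L\log\rho+O(1)$ |
| No memory, Galois pilots | $\frac1{L-2}\log\rho+O(1)$ |
| No memory, almost all orthogonal pilots | $\frac1{L-2}\log\rho$ plus a term of exact order $(\log\rho)^{\frac{L-3}{L-2}}$ |
| No memory, first three DFT pilots | at least $(\frac1{L-2}+\epsilon)\log\rho-C$ |

For $L=40$, a pilot length simulated in [1], the exponent for random pilots is $37/38$.

## V. Conclusions

For Gaussian channel estimation without analog memory, Galois pilots attain the rate (3) within a constant. In the worst case, random pilots miss it by a power of the rate that we determined, and DFT pilots miss it by at least a fixed fraction.

The constants depend on the pilots and may be very large, and our decoder is an exhaustive search. We have not determined the exact slope for DFT pilots or treated correlated antennas. Galois pilots need not have constant modulus. Sparse pilots, such as time division with boosted peak power, fall outside Proposition 1 and can beat $R_0$.

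## Appendix

### A. Proof of Proposition 1

Let $e_t(s)$ be the entropy of $M_t$ given side information that is jointly circular Gaussian with $y_t$, is i.i.d. across antennas, and leaves conditional variance $\min(2^s,\operatorname{Var}y_t)$. This depends only on $s$, because the conditional mean is a sufficient statistic. Taking nested side information shows that $e_t$ is nondecreasing and $1$-Lipschitz.

Write $x_u=B_u(\lambda_u)$ for independent complex Brownian motions $B_u$. For $v\le\lambda$, let $V(v)=(B_u(\lambda_u-v_u))_u$. Fix $s$, and put $v_u=\min(\lambda_u,2^s)$ and $v_u'=\min(d_u,2^s)$.

The increments $V_u(v')-V_u(v)$ are independent of each other and of $V(v)$. If $v_u>v'_u$, then $\hat x_u-V_u(v)$ estimates the $u$th increment with error at most $4v'_u$. The Gaussian rate-distortion bound and the inequality $\max(1,(x-1)/4)\ge x/5$ give
$$H(M|V(v))-H(M|V(v'))\ge\sum_u\log\frac{v_u}{v_u'}-C=\int_{-\infty}^sk-C.\tag{5}$$
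The distortion constraints enter our converses only through (5). Relaxing them by a bounded factor therefore changes only the constants.

Let $e=\frac1L\sum_te_t$. Since $\operatorname{Var}(y_t|V(v))\le C2^s$, we have $H(M|V(v))\le Le(s)+C$.

Next, order the users so that $v'_1\ge\dots\ge v'_L$, and let $\pi$ be a cyclic shift of the slots. Given $V(v')$ and $x_{i+1},\dots,x_L$, the covariance of $y_{\pi(1)},\dots,y_{\pi(i)}$ is at least $\epsilon v'_iI$, by the hypothesis on minors. Hence
$$H(M|V(v'))\ge\sum_iH(M_{\pi(i)}|V(v'),y_{\pi(1)},\dots,y_{\pi(i-1)})\ge\sum_ie_{\pi(i)}(\log v_i')-C.\tag{6}$$
Averaging over $\pi$ and using (5), we obtain
$$\sum_{u:\,b_u<s}\big(e(s)-e(b_u)\big)\ge\int_{-\infty}^sk-C .$$
The function $E(s)=\int_{-\infty}^sk/m$ satisfies this relation with equality and $C=0$. Thus, for $s>\min_ub_u$,
$$E(s)-e(s)\le C+\max_{b_u<s}\big(E(b_u)-e(b_u)\big).$$
At $\min_ub_u$ we have $E=0\le e$. Iterating at most $L$ times gives $e\ge E-LC$. Since the rate is at least $e(s)$ for every $s$, the proposition follows. ∎

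### B. The Coding Scheme

We use sets of analog gains $\Gamma_T\subseteq\Gamma'_T$, $T\ge1$, and a matrix $A\in\mathbb F^{m\times L}$, in one of two settings.

- *Algebraic setting.* Here $\mathbb F$ is a number field and $\tau=0$. The set $\Gamma_T=\Gamma_T'$ is a fixed integral basis, and the entries of $A$ are algebraic integers.
- *Transcendental setting.* Here $\mathbb F=\mathbb Q(c)$, where $c\in\mathbb C^\tau$ satisfies (2), and the entries of $A$ lie in $\{0,\pm1,\pm c_i\}$. Choose $\tilde c_i\in\{c_i,c_i^{-1}\}$ with $|\tilde c_i|\le1$. The sets $\Gamma_T$ and $\Gamma_T'$ consist of the monomials in $\tilde c$ with exponents in $[0,T-1]$ and $[-1,T]$, respectively.

In both settings the sets $\Gamma_T$ are nested, uniformly bounded and linearly independent over $\mathbb Q$. Their size is $g_T=g_1T^\tau$, and $|\Gamma'_T|\le(1+C/T)g_T$. For $\gamma\in\Gamma_T$, each product $\gamma A_{it}$ is a sum of at most $C$ elements of $\pm\Gamma_T'$.

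Let $\mathcal O_T$ be the set of integer combinations of $\Gamma_T$ with coefficients bounded by $4^T$. Call $G$ *Diophantine* if, for all $T$, every nonzero singular value of $BG$ is at least $2^{-CT^{\tau+1}}$ whenever $B$ has at most $m$ rows and entries in $\mathcal O_T$. Since the entries of $BG$ are at most $2^{CT}$, it suffices to have this lower bound for one minor of order $\operatorname{rank}(BG)$.

In the algebraic setting, every algebraic $G$ is Diophantine. Indeed, the minors lie in a fixed number field, with bounded denominators and conjugates at most $2^{CT}$, so taking norms gives the bound. In the transcendental setting, $G=1$ is Diophantine by (2).

Put $Q=2^T$ and $|x|_Q=\operatorname{dist}(x,Q\mathbb Z)$. For a positive integer $q$, draw independent column vectors $\beta_1,\dots,\beta_{qN}\sim\mathcal{CN}(0,I_N/N)$. For a matrix $W$ with rows $W_i$, define
$$\Phi(W)=\max_{\gamma\in\Gamma_T}\Big(\frac1{qN}\sum_{n,i}|\operatorname{Re}(\gamma W_i\beta_n)|_Q^2\Big)^{1/2}.$$
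The function $\Phi$ is subadditive. By the standard operator norm bound for Gaussian matrices, $\Phi(W)\le C\|W\|$ for all $W$, with probability tending to one as $N\to\infty$.

**Lemma 1.** Suppose that $G\in\mathbb C^{m\times k}$ satisfies one of the following:

1. it is strictly balanced and Diophantine;
2. it is balanced and algebraic, and the setting is algebraic;
3. it is square and invertible.

For every $C_0$ there are $q_0$ and $C_1$ with the following property. Fix $q\ge q_0$, $T\ge1$ and $0\le\ell\le\frac mkqg_T(T-C_1)$. Then, with probability tending to one, every $Z\in\mathbb C^{k\times N}$ with $\|Z\|^2\le2^\ell$ and $\Phi(GZ)\le C_0$ has $\|Z\|\le C_1$.

*Proof:* We begin with the first case and use a union bound.

*Counting.* By rounding, at the price of changing $C_0$ and $\ell$ by constants, we may assume that $Z$ has Gaussian integer entries. Let $s_1\ge\dots\ge s_k$ be the singular values of $Z/\sqrt N$. The matrix $\Sigma=ZZ^*/N$ takes polynomially many values in $N$. We have
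$$\sum_{z\in\mathbb Z[i]^k}e^{-z^*(I+\Sigma)^{-1}z}\le C\det(I+\Sigma),\qquad \operatorname{tr}\big(Z^*(I+\Sigma)^{-1}Z\big)\le kN .$$
Hence each value of $\Sigma$ comes from at most $2^{N\mathcal N(Z)}$ matrices, where
$$\mathcal N(Z)=\sum_i\log(1+s_i^2)+C .$$
Write $\Pr\{\Phi(GZ)\le C_0\}=2^{-qN\mathcal E(Z)}$. It suffices to show that $q\mathcal E\ge\mathcal N+1$ whenever $s_1$ exceeds a constant.

*Collision probability.* Let $T'\le T$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$e^{-\pi^2|x|_Q^2}\le\big(1-\tfrac12\sin^2(\pi x/Q)\big)^{4^{T'}}=\mathbb Ee^{2\pi i\nu x/Q}.$$
Here $\nu$ is a lazy random walk after $4^{T'}$ steps, whose atoms are at most $C2^{-T'}$. Using independent walks, form the row vector $b$ with $b_i=\sum_{\gamma\in\Gamma_{T'}}\nu_{\gamma,i}\gamma$. Markov's inequality gives
$$2^{-\mathcal E(Z)}\le C^{g_{T'}}\,\mathbb E\exp\big(-\pi^2\|bGZ\|^2/Q^2\big).$$

Call a value of $b$ a *relation* if $\|bGZ\|\le Qmg_{T'}T'$. The other values contribute at most $2^{-mg_{T'}T'}$ to the expectation. Let the rows of $B$ be a maximal independent set of relations, and let $j=\operatorname{rank}B$. A vector in the row space of $B$ is determined by $j$ suitable coordinates. Thus $b$ is a relation with probability at most $(C2^{-T'})^{g_{T'}(m-j)}$, and
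$$\mathcal E(Z)\ge(m-j)g_{T'}(T'-C_2).\tag{7}$$

Now suppose that $s_l\ge Q2^{C_3T'^{\tau+1}}$, with $C_3$ large. Then $\operatorname{rank}(BG)\le k-l$. Otherwise, the orthogonal complement of $\ker BG$ would meet the span of the first $l$ left singular vectors of $Z$. The Diophantine property would then make $\|BGZ\|$ too large for the rows of $B$ to be relations. Strict balance now gives
$$m-j\ge\frac{ml+1}k\ \text{ if }l<k,\qquad m-j=m\ \text{ if }l=k.\tag{8}$$

We also have
$$\mathcal E(Z)\ge\epsilon\min(\log s_1,T^{\tau+1})-C.\tag{9}$$
If $\log s_1>2T$, this follows from (7) and (8) with $l=1$, using the largest $T'\le T$ such that $C_3T'^{\tau+1}\le\frac12\log s_1$. (If there is none, (9) is trivial.) If $\log s_1\le2T$, use one fixed $\gamma\in\Gamma_1$ and the largest row of $GZ$. The resulting Gaussian variable has density at most $C/\min(s_1,Q)$ modulo $Q$, so $\mathcal E\ge\log\min(s_1,Q)-C$.

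*Comparison.* Let $\ell_0=T+C_3T^{\tau+1}$, and let $l$ be the number of $s_i$ that are at least $2^{\ell_0}$. Take $C_1\ge2C_2$, and note that $T\ge C_1$.

- If $l=0$, then $\mathcal N\le2k\log s_1+C$. By (9), the claim holds once $q$ and $s_1$ exceed constants.
- If $0<l<k$, then $\mathcal N\le l\ell+2k\ell_0+C$. By (7) and (8), $q\mathcal E\ge l\ell+qg_1T^{\tau+1}/(2k)$, which suffices for large $q$.
- If $l=k$, then $\mathcal N\le k\ell+C$ and $q\mathcal E\ge k\ell+C_1-C_2$, which suffices for large $C_1$.

This proves the first case.

In the second case we use induction on $m$. If $G$ is not strictly balanced, choose an integral matrix $B_0$ with $j$ independent rows, $0<j<m$, such that $\operatorname{rank}(B_0G)=jk/m$. Complete it by integral rows $B_1$ to an invertible matrix. Let $G'$ be the restriction of $B_0G$ to $(\ker B_0G)^\perp$, and $G''$ the restriction of $B_1G$ to $\ker B_0G$. Both have aspect ratio $k/m$. Both are balanced, because
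$$\operatorname{rank}(BG')=\operatorname{rank}(BB_0G),\qquad\operatorname{rank}(BG'')=\operatorname{rank}\left(\begin{bmatrix}B_0\\BB_1\end{bmatrix}G\right)-\frac{jk}m .$$
Integrality gives $\Phi(B_iW)\le C\Phi(W)$. The lemma for $G'$ bounds the component of $Z$ orthogonal to $\ker B_0G$. After subtracting that component, the lemma for $G''$ bounds the rest.

In the third case, apply the first case with the $1\times1$ matrix $1$ to each row of $GZ$. ∎

**One layer.** Given $\ell\ge0$, take $q=q_0$, the least $T$ allowed by Lemma 1, and a good realization of the $\beta_n$. Each slot uses the bank of modulo ADCs
$$f(y_t)=\big(\lfloor\operatorname{Re}(\gamma y_t\beta_n)\rfloor\bmod Q\big)_{\gamma\in\Gamma'_T,\ n\le qN}.$$
Its rate is
$$q|\Gamma_T'|T\le\frac km\ell+CT^\tau\le\frac km\ell+C(1+\ell)^{\tau/(\tau+1)}.\tag{10}$$
If $f(y_t)=f(y'_t)$ for all $t$, then $\Phi(A(y-y'))\le C$. By Lemma 1, if moreover $\|A(y-y')-GZ\|$ is bounded and $\|Z\|^2\le2^\ell$, then $\|Z\|$ is bounded, independently of $\ell$.

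**Stacking layers.** Let $s_0>s_1>\cdots$ now denote the distinct values among the $a_u$ and $b_u$. Layer $i$ has
$$\mathcal J=\{u:b_u\ge s_{i-1}\},\qquad\mathcal K=\{u:b_u\le s_i,\ a_u\ge s_{i-1}\}.$$
All other users have $a_u\le s_i$. Inside this layer, $k(s)=|\mathcal K|$ and $m(s)=L-|\mathcal J|$.

Suppose that for each layer with $\mathcal K\ne\emptyset$, possibly after rescaling rows, there is an $m\times L$ matrix $A$ as above such that $A\Theta_{\mathcal J}=0$ and Lemma 1 applies to $G=A\Theta_{\mathcal K}$. Encode $2^{-s_i/2}y_t$ with $\ell=s_{i-1}-s_i+C$.

Call $x$ *typical* if $\|x_u\|^2\le2\lambda_u$ for all $u$. Let $z$ be the difference of two typical inputs with the same messages. We claim that $\|z_u\|^2\le C2^{\max(b_u,s_i)}$ for every $i$. This is clear for $i=0$. In step $i$ it is inherited by $u\in\mathcal J$, and it follows from typicality for $u\notin\mathcal J\cup\mathcal K$. For $u\in\mathcal K$ it follows from the one-layer property, because $A$ annihilates $\Theta_{\mathcal J}$. At the last layer we get $\|z_u\|^2\le Cd_u$.

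To remove the constant, add one layer for each user. Apply it to the scaled inputs $(\Theta^{-1})_{ut}y_t$, with $A=(1,\dots,1)$, $G=1$ and $\mathbb F=\mathbb Q$, using a small multiple of $\sqrt{d_u}$ as the unit. It costs at most $C$ bits and gives $\|z_u\|^2\le d_u/2$.

The decoder outputs a typical input consistent with $M$, or zero if there is none. Atypical inputs contribute vanishing distortion as $N\to\infty$. There are at most $2L$ main layers, and each one used has $\ell\le LR_0+C$. Summing (10),
$$R_\Theta\le R_0+C(1+R_0)^{\tau/(\tau+1)},\tag{11}$$
where $\tau$ is the largest exponent among the layers.

### C. Proof of Theorem 1 and of the Upper Bounds in Theorems 2 and 3

*Galois pilots.* Let $\xi_1,\dots,\xi_L$ be the eigenvalues of $\Psi$. Choose eigenvectors $v_u=v(\xi_u)$, where $v$ is a vector of rational polynomials. The Galois group permutes them as $S_L$. Given $\mathcal J$, take $\mathbb F=\mathbb Q(\xi_u:u\in\mathcal J)$, and take an integral $m\times L$ matrix $A$ over $\mathbb F$ whose kernel is spanned by the $v_u$, $u\in\mathcal J$.

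Let $B$ have rank $j$ over $\mathbb F$. Some $j$ of the vectors $BAv_u$, $u\notin\mathcal J$, are independent. The automorphisms fixing $\mathbb F$ permute these vectors arbitrarily, so any $j$ of them are independent. Hence $\operatorname{rank}(BG)=\min(j,k)$, and $G$ is balanced. Now (11) applies with $\tau=0$.

The same argument with $\mathcal J=\emptyset$, $A=I$, and $B$ a selection of rows shows that all minors of $\Theta$ are nonzero. Proposition 1 completes the proof of Theorem 1.

*Balanced algebraic pilots.* A two-level profile has one layer. Multiply $A$ in (4) by an integer to make it integral, and apply (11) with $\tau=0$.

*Random pilots.* Almost surely all minors of $\Theta$ are nonzero. Fix $\mathcal J$ and $\mathcal K$ and use (4); for $\mathcal J=\emptyset$, take $A=I$ and $\tau=0$. When $\tau=0$, we use the algebraic setting with $\mathbb F=\mathbb Q$. Otherwise the cross-ratios $c$ have a density on $\mathbb C^\tau$, so (2) holds almost surely.

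If $k=m$, then $G$ is invertible. Let $k<m$. Given $\Theta_{\mathcal J}$, the column space of $G$ has a density on the Grassmannian. Strict balance and the Diophantine property depend only on this space, so it suffices to check them for Lebesgue-almost every $G$ in a ball.

Let $B$ have $j\le k$ independent rows with entries in $\mathcal O_T$. The first $j\times j$ minor of $BG$ is a polynomial of degree $j$ in $G$, whose coefficients are, up to sign, the maximal minors of $B$. One of these is at least $2^{-CT^{\tau+1}}$ in modulus, by (2) or by integrality. A polynomial of bounded degree is smaller than $\eta$ times its largest coefficient only on a subset of the ball of measure $C\eta^{\epsilon}$. There are at most $2^{CT^{\tau+1}}$ such matrices $B$.

By the Borel–Cantelli lemma, for almost every $G$ all these minors are at least $2^{-C'T^{\tau+1}}$. Thus $G$ is Diophantine. Also $\operatorname{rank}(BG)=\min(\operatorname{rank}B,k)$ for every $B$ over $\mathbb F$, so $G$ is strictly balanced.

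Since $(J-1)(L-J-1)\le\tau_*$, both upper bounds of Theorem 3 follow from (11). ∎

### D. Proof of Theorem 4

Write $Y|S+Y$ for $Y$ with its label enlarged by $S+Y$ and the label of $S$. For independent labeled vectors $S$ and $Y$, we have the fibring inequality
$$\sigma(S)+\sigma(Y)\ge\sigma(S+Y)+\sigma(Y|S+Y).\tag{12}$$
To prove it, put $U=S+Y$ and let primes denote independent copies. Then
$$h(S+aS',Y+aY')\ge h(U+aU')+h(Y+aY'\,|\,U,U').$$
Subtract $h(S,Y)=h(U)+h(Y|U)$ and sum over $a$.

Let $n=(\tau+2)T+1$ and $\eta>0$. Among all labeled vectors $\tilde X$ obtained by enlarging the label of $X$, choose one that minimizes
$$\sigma(\tilde X)+\tfrac1n\big(h(X)-h(\tilde X)\big)$$
to within $\eta$. Both terms are nonnegative, so each is at most $\sigma(X)+\eta$.

For any independent labeled vector $S$ and any $a\neq0$, the vector $\tilde X|S+a\tilde X$ is a competitor in this minimization. Its entropy is $h(\tilde X)-\delta(a\tilde X\|S)$. Therefore
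$$\sigma(\tilde X|S+a\tilde X)\ge\sigma(\tilde X)-\tfrac1n\delta(a\tilde X\|S)-\eta .$$
Since $\sigma$ is invariant under scaling, (12) gives
$$\sigma(S+a\tilde X)-\tfrac1nh(S+a\tilde X)\le\sigma(S)-\tfrac1nh(S)+\eta.\tag{13}$$

Define $S_0=\tilde X$ and $S_{i+1}=S_i+w_iS_i'$. The list $w_0,\dots,w_{n-1}$ consists of $T$ copies of each $c_j$, one copy of $-1$, and $2T$ copies of $1$. Each $S_i$ is $\tilde X$ plus $2^i-1$ independent dilated copies of $\tilde X$. Put $u_i=h(S_i)-h(\tilde X)$ and $\sigma'=\sigma(X)+2^n\eta$. Repeated use of (13) gives
$$u_{i+1}-u_i\le\sigma(S_i)\le\sigma'+u_i/n .$$
Hence $u_n\le2n\sigma'$.

The polynomial $p$ is a sum of at most $l=2^T$ signed monomials. For each signed monomial $\mu$ of degree at most $T$, the sum $S_n$ contains at least $l^2$ independent copies of $\mu(c)\tilde X$. Assign $l$ of these copies to each term of $p$, disjointly. Let $\tilde X^{*i}$ denote a sum of $i$ independent copies. By (P1) and (P3),
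$$\delta(p(c)\tilde X\|S_n)\le l\,\delta(\tilde X\|\tilde X^{*l})\le\sum_{i=1}^{l}\delta(\tilde X\|\tilde X^{*i})=h(\tilde X^{*(l+1)})-h(\tilde X)\le u_n .$$
It follows that $h(p(c)\tilde X+\tilde X')\le h(p(c)\tilde X+S_n)\le h(\tilde X)+2u_n$.

Restoring the original labels of the two copies raises the left side by at most $2(h(X)-h(\tilde X))$. Thus
$$\delta(p(c)X\|X)\le2u_n+h(X)-h(\tilde X)\le5n\sigma' .$$
Let $\eta\to0$. ∎

### E. Proof of the Lower Bounds in Theorems 2 and 3

Fix a code of rate $R$ for a two-level profile, with $\Theta$ normalized as in (4). Put
$$r=\tfrac km\log\rho,\qquad\kappa=\log\rho-r,\qquad\Delta=1+\max(R-r,0).$$
Write $a\lesssim b$ if $a\le b+C\Delta$, and $a\approx b$ if this holds in both directions.

**Step 1: The lower bound is nearly tight.** Let $V=V(d)$. By (5), $H(M)\ge mr+H(M|V)-C$. For any set $\mathcal S$ of $J$ slots, apply the chain rule as in (6), with $\mathcal S$ first. The conditional variances are at least $\epsilon\rho$ on $\mathcal S$, by general position, and at least $\epsilon$ elsewhere. Hence
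$$H(M|V)\ge\sum_{t\in\mathcal S}H(M_t)+\sum_{t\notin\mathcal S}e_t(0)-C .$$
Since $H(M)\le\sum_tH(M_t)$, we obtain
$$\sum_{t\notin\mathcal S}H(M_t)-mr\ge\sum_{t\notin\mathcal S}e_t(0)-C .$$
The average of the left side over $\mathcal S$ is at most $m(R-r)$. This proves $R\ge r-C$, which completes part 2 of Theorem 2. It also shows that each left side is $\approx0$. Comparing sets that differ in one slot, we find
$$H(M_t)\approx r,\qquad H(M)\approx Lr,\qquad H(M|V)\approx Jr,\qquad e_t(0)\approx0.\tag{14}$$

Let $X_t$ be $y_t$ labeled by $M_t$, so that $h(X_t)\approx\kappa$. Put $X=X_1$, and let $W\sim\mathcal{CN}(0,I_N)$. Then
$$\delta(W\|X)=h(y_1+W)-h(y_1)+H(M_1|y_1+W)\le C+e_1(0)\lesssim0.\tag{15}$$

**Step 2: Additive structure between two slots.** Index the rows of $P$ by $J+1,\dots,L$, and fix $t\le J<t'$. Let $\Omega$ consist of $x_{\mathcal J^c}$ and the observations $y_i$ with $i\le J$, $i\ne t$. By (4), the vector $b=y_{t'}-P_{t't}y_t$ is a function of $\Omega$.

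We have $H(M|x_{\mathcal J^c})\le H(M|V)\lesssim Jr$. As in Step 1, the $J-1$ messages determined by those observations have entropy $\gtrsim(J-1)r$ given $x_{\mathcal J^c}$. Thus $H(M|\Omega)\lesssim r$. By (14), $H(M_t,M_{t'})\approx2r$, so $I(M_t,M_{t'};\Omega)\gtrsim r$.

On the other hand, $I(M_t,M_{t'};\Omega|b)\le I(y_t;\Omega|b)\le C$, because $\operatorname{Var}(y_t|\Omega)\ge\epsilon\rho$. Hence $I(M_t,M_{t'};b)\gtrsim r$, and
$$h(y_{t'}-P_{t't}y_t\,|\,M_t,M_{t'})\lesssim\kappa.\tag{16}$$

**Step 3: Passing to independent copies.** Put $U=P_{t't}y_t$ and $U'=y_{t'}$. In this step only, copies of $U$ and $U'$ may be correlated and jointly Gaussian. Each is labeled by its own encoder output. Let $D(Y,Y')$ be the entropy of $Y-Y'$ given both labels. If three copies have covariance at least $\epsilon\rho I$, then
$$D(Y,Y'')\lesssim D(Y,Y')+D(Y',Y'')-\kappa.\tag{17}$$
Indeed, given all three labels,
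$$h(Y-Y')+h(Y'-Y'')\ge h(Y-Y'')+h(Y'|Y,Y'').$$
The last term is $\gtrsim\log\rho-r=\kappa$. Removing the label of $Y'$ from $h(Y-Y'')$ costs at most $I(Y,Y'';Y')\le C$.

By general position, $(U,U')$ has covariance at least $\epsilon\rho I$. Put $\theta_i=(2/3)^i\pi/2$. The correlation coefficient $\varrho$ of $(U,U')$ then satisfies $|\varrho|^2\le\cos\theta_n$ for some $n$ independent of $\rho$.

Couple two copies of $U$ to one copy of $U'$, each pair having the law of $(U,U')$. Give the two copies conditional correlation $(\cos\theta_n-|\varrho|^2)/(1-|\varrho|^2)$, which lies in $[0,\cos\theta_n]$. Their correlation is then $\cos\theta_n$. By (16) and (17), $D\lesssim\kappa$ for copies of $U$ with this correlation.

Three unit vectors with mutual angles $\theta_i,\theta_i,\theta_{i-1}$ exist and are linearly independent. So (17) carries the bound from $\theta_i$ to $\theta_{i-1}$, and finally to $\theta_0=\pi/2$, that is, to independent copies of $U$. Apply (17) once more, with $(Y',Y'')=(U,U')$ and $Y$ an independent copy of $U$. In the notation of Definition 1, we have shown that
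$$\delta(-X_t\|X_t)\lesssim0,\qquad\delta(P_{t't}X_t\|-X_{t'})\lesssim0.\tag{18}$$

**Step 4: Invariance under $\mathbb F$.** On vectors of the form $aX_t$ with fixed $a\ne0$, write $Y\sim Z$ if $\delta(Y\|Z)\lesssim0$. All these vectors have entropy $\approx\kappa$. By (P1) and (P2), the relation is symmetric, transitive, and preserved by common scaling.

By (18), $-X\sim X$. The ones in the first column of $P$ give $X_{t'}\sim X$ for $t'>J$. The ones in its first row then give $X_t\sim X$ for $t\le J$. It follows that $P_{t't}X\sim X$ for every entry of $P$.

The numbers $a$ with $\delta(aX\|X)\lesssim0$ are closed under products and inverses, and under sums by (1). Therefore
$$\delta(aX\|X)\lesssim0\quad\text{for each fixed }a\in\mathbb F,\tag{19}$$
with a constant depending on $a$.

**Step 5: An obstruction to further invariance.** Let $\mathbf X$ have independent rows $X_1,\dots,X_L$, independent of $y$. Put $\tilde y=y+\mathbf X$, and condition throughout on the labels of $\mathbf X$.

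We have $h(\tilde y_t)\gtrsim\log\rho$. Since $X_t\sim X_t$, we also have $h(\tilde y_t|M_t)\lesssim\kappa$. So $H(M_t|\tilde y_t)\lesssim0$, and (14) gives
$$h(\tilde y)=h(\mathbf X)+I(y;\tilde y)\gtrsim L\kappa+Lr=L\log\rho .$$

Let $B$ be a fixed complex $j\times L$ matrix of rank $j$ with $B\Theta_{\mathcal J}=0$. Complete it to an invertible matrix. Each added row contributes entropy at most $\log\rho+C$, so $h(B\tilde y)\gtrsim j\log\rho$.

For the opposite bound, let $\mathbf W$ consist of $j$ independent copies of $W$. Then
$$h(B\tilde y)\le h(B\tilde y+\mathbf W)\le I(y;By+\mathbf W)+h(B\mathbf X+\mathbf W).$$
The first term on the right is at most $\operatorname{rank}(B\Theta_{\mathcal K})\log\rho+C$. To bound the second, add a copy of $X$ to each row and use (P2), (15) and $X_t\sim X$. This shows that it is $\lesssim j\kappa+\sum_{i,t}\delta(B_{it}X\|X)$. We conclude that
$$\Big(\frac{jk}m-\operatorname{rank}(B\Theta_{\mathcal K})\Big)\log\rho\lesssim\sum_{i,t}\delta(B_{it}X\|X).\tag{20}$$

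If $G$ is not balanced, choose $B=B'A$, where $B'$ has independent rows and violates Definition 3. The left side of (20) is a positive multiple of $\log\rho$, and the right side is $\lesssim0$ by (19). Hence $\Delta\ge\epsilon\log\rho$. This proves part 1 of Theorem 2.

**Step 6: Polynomial approximation.** Now let $\Theta$ be Haar distributed, with $J\ge2$ and $k<m$. Almost surely the cross-ratios $c\in\mathbb C^\tau$ satisfy (2), and $c_1\notin\mathbb R$. We claim that for each fixed $\omega\in\mathbb C$ and every $\ell\ge1$ there is $p\in\mathcal P_T$ with
$$T\le C\ell^{1/(\tau+1)},\qquad|\omega-p(c)|\le2^{-\ell}.\tag{21}$$

There are at least $2^{\epsilon T^{\tau+1}}$ integer polynomials of degree at most $T$ with coefficients in $[0,2^{T/2}]$. Their values at $c$ lie in a disc of radius $2^{CT}$. For large $T$, the pigeonhole principle and (2) therefore give $p\in\mathcal P_T$ with $-\log|p(c)|\asymp T^{\tau+1}$. So for every $s$ above a constant $s_0$, there is such a polynomial with $T\le Cs^{1/(\tau+1)}$ and $\epsilon s\le-\log|p(c)|\le s$.

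Repeat this with the remainder $s+\log|p(c)|$ in place of $s$, until the remainder is at most $s_0$, and multiply the polynomials obtained. The remainders decrease geometrically, and $\mathcal P_T\mathcal P_{T'}\subseteq\mathcal P_{T+T'}$. For every $s\ge1$ we thus obtain $q_s\in\mathcal P_T$ with $T\le Cs^{1/(\tau+1)}$ and $2^{-s}\le|q_s(c)|\le2^{s_0-s}$.

Finally, expand $\omega$ greedily as $\sum_{s\ge1}z_sq_s(c)$, with digits $z_s$ in the lattice $\mathbb Z+\mathbb Zc_1$. The remainder after $s$ terms is at most $C2^{-s}$, so the digits are bounded. Stopping after $\ell+C$ terms proves (21).

**Step 7: Conclusion.** Since $k<m$, there is a nonzero row vector $B$ that annihilates $\Theta_{\mathcal J\cup\mathcal K}$. By (20),
$$r\lesssim\sum_t\delta(B_tX\|X).$$
Let $\omega$ be an entry of $B$, and take $p$ from (21) with $\ell=\log\rho$. By (19), $\sigma(X)\le C\Delta$. Theorem 4 then gives
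$$\delta(p(c)X\|X)\le C(\log\rho)^{1/(\tau+1)}\Delta .$$
The vector $Y=(\omega-p(c))X$ has bounded variance, so $\delta(Y\|X)\le\delta(Y\|W)+\delta(W\|X)\lesssim0$ by (15). Combining these bounds through (1),
$$\frac km\log\rho\le C(\log\rho)^{1/(\tau+1)}\Delta .$$
Thus $\Delta\ge\epsilon(\log\rho)^{\tau/(\tau+1)}$. Taking $J=\lfloor L/2\rfloor$ and $k=1$ gives $\tau=\tau_*$, and hence the lower bound on $\operatorname{gap}_\Theta$. ∎
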